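# The Price of Skipping Noise Levels: An Optimal Trade-off for Reverse Transition Kernel Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The reverse transition kernel (RTK) framework of Huang et al. cuts denoising into $K$ sampling subproblems, each of which needs the score at a single noise level. Its analysis covers subproblems that are short enough to be log-concave. We determine the cost of using fewer, longer ones. Suppose that the scores along the forward process are $L$-Lipschitz and that the data have second moment $O(d)$. For all $K\ge1$ and $L\le\exp((\log d)^{1/4})$, we prove that the optimal number of score queries for a sampler with $K$ noise levels is
$$d^{\,\Theta(L/K)}$$
up to a polynomial factor. In particular, $\Theta(L)$ noise levels are necessary and sufficient for polynomial cost. An RTK sampler with uniformly accurate scores attains the upper bound. The lower bound holds for every algorithm, even one that chooses its levels adaptively, receives energy differences as well as scores, and can evaluate the target's energy exactly. The main tool is a hierarchy of Gaussian scale mixtures whose scores are $O(D)$-Lipschitz and whose posterior changes character within a time window of length $O(1/D)$, uniformly over all query points.

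## 1 Introduction

A diffusion model [2] has two costs. It must learn the score of the noised data at a collection of noise levels, and it must evaluate those scores to generate a sample. Theory has concentrated on the number of evaluations. The polynomial guarantees for DDPM [3, 4] have been improved to high accuracy [5], and $\tilde\Theta(\sqrt d)$ evaluations are now known to be optimal for general data [6, 7]. These samplers may use as many noise levels as they like.

The RTK framework of Huang, Zou, Dong, Zhang, Ma and Zhang [1] separates the two costs. It divides the reverse process into $K$ segments of length $\eta$ and solves each by MCMC, using the score at one level. For $L$-Lipschitz scores the choice $\eta\asymp1/L$ makes every subproblem strongly log-concave and gives $K=O(L\log(d/\epsilon))$. Wainwright [8] adapts the segment lengths to the target under the same log-concavity requirement. The authors of [1] ask how the number of subproblems should be balanced against their difficulty, and they warn that longer segments might cost exponentially much in $d$.

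At the opposite extreme, only the noiseless score is available. Improving on [9], He, Lei, Shao and Zhang [10] show that $(d/\epsilon)^{O(L)}$ exact queries then suffice. On the side of lower bounds, Xun and Price [6] prove that a polynomial-cost sampler needs $\tilde\Omega(\sqrt d)$ levels. Their instances have Lipschitz constant $O(d)$, so they give about $\sqrt L$ levels, and their oracle is allowed large errors at atypical points. These results leave a quadratic gap in the number of levels needed for polynomial cost, and they do not answer the following question.

> *If the score is available at only $K$ noise levels, how many evaluations does one sample cost?*

We answer it up to a constant factor in the exponent.

- **RTK with long segments.** For every $K$, an RTK sampler needs $\mathrm{poly}\cdot(d/\epsilon)^{O(L/K)}$ score queries (Theorem 3.2). Thus $\lceil L\rceil$ levels suffice for polynomial cost, whatever the dimension and accuracy. This part applies the argument of [10] to each segment and makes it stable under score errors.
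- **A matching lower bound.** Every sampler that uses $K$ levels needs $d^{\Omega(L/K)}$ queries (Theorem 4.1). This is our main result. Energy estimates, Metropolis corrections and adaptive schedules can change only the constant in the exponent.
- **A uniform sharp threshold.** When $K\gg\log d$, the lower bound must hide information between two very close noise levels, from an algorithm that gets accurate answers at every point. We construct a family of distributions that does this with a Lipschitz constant inversely proportional to the gap (Proposition 4.3(ii)).

## 2 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ and the constants in $O(\cdot)$ are absolute. Each occurrence of $\xi$ is a fresh standard Gaussian vector.

**The forward process and its reverse kernels.** Let $\mathbf x_t$ be the Ornstein–Uhlenbeck process started from the target $p_*$ on $\mathbb R^d$. Its law $p_t$ is that of $e^{-t}\mathbf x_0+\sqrt{1-e^{-2t}}\,\xi$. For a density $p$ and $h>0$, put
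$$p^{h,y}(z)\propto p(z)\,e^{-|z-y|^2/(2h)}.$$
The RTK is the law of $\mathbf x_t$ given $\mathbf x_{t+\eta}=x$. By Bayes' rule it equals $p_t^{H,e^\eta x}$ with $H=e^{2\eta}-1$. Differentiation gives
$$\nabla^2\log\big(p*\mathcal N(0,hI)\big)(y)=-h^{-1}I+h^{-2}\operatorname{Cov}(p^{h,y}).\tag{1}$$

**General assumptions.** We use the assumptions of [1], with $L\ge1$.

- **[A1]** For every $t\ge0$, the score $\nabla\log p_t$ is $L$-Lipschitz.
- **[A2]** $\mathbb E_{p_*}|x|^2\le m_2^2$.

After rescaling with $1+h=e^{2t}$, [A1] is equivalent to
$$\big\|\nabla^2\log\big(p_**\mathcal N(0,hI)\big)\big\|\le L/(1+h)\quad\text{for all }h\ge0.\tag{2}$$
The same bound then holds with any $p_t$ in place of $p_*$.

**Oracles and samplers.** As for RTK-MALA in [1], the estimates are fixed functions with uniform errors.

- **[E1]** $|\mathsf S_t(x)-\nabla\log p_t(x)|\le\epsilon_{\rm score}$ for all $t,x$.
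- **[E2]** $|\mathsf R_t(x',x)+\log p_t(x')-\log p_t(x)|\le\epsilon_{\rm energy}$ for all $t,x,x'$.

A *$(K,N)$-sampler* is a randomized algorithm that, on every run, makes at most $N$ queries to $\mathsf S$ and $\mathsf R$ at no more than $K$ distinct values of $t$. It knows $d,L,m_2$. It may choose points and levels adaptively, and its computation is unrestricted.

## 3 Reverse Transition Kernels with Long Segments

A long RTK need not be log-concave. We solve it with the proximal sampler [12], which repeatedly adds a little noise and solves a short RTK. All the short kernels use the score at the same level.

> **Algorithm 1: RTK inference with $K\le\lceil L\rceil$ noise levels**
>
> Set $A=4(1+m_2^2)/\epsilon^2$, $\eta=\frac{\log A}{2K}$, $H=e^{2\eta}-1$, $h=\frac1{4Ld}$ and $\frac1{h'}=\frac1h-\frac1H$.
>
> 1. Draw $x\sim\mathcal N(0,(1-1/A)I)$.
> 2. For $t=(K-1)\eta,\dots,\eta,0$:
>    - Set $y=e^\eta x$ and draw $z_0\sim p_t^{h,y}$.
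>    - For $i=0,\dots,S-1$, set $y'=z_i+\sqrt{h'}\,\xi$ and $\bar y=h(y/H+y'/h')$, and draw $z_{i+1}\sim p_t^{h,\bar y}$.
>    - Set $x=z_S$.
> 3. Return $x$.

Here $H\ge2\eta\ge1/(2L)\ge2h$, so $h'\in(h,2h]$. Appendix A specifies $S$, implements the draws, and proves the next two statements.

**Lemma 3.1.** *Under [A1], the inner chain is reversible with respect to $p_t^{H,y}$ and positive semidefinite. Its spectral gap is at least $(h/H)e^{-2L\eta}$.*

**Theorem 3.2.** *Let $K\ge1$, $\epsilon\in(0,1/2]$ and $P=dL(1+m_2)/\epsilon$. Assume [A1], [A2] and [E1] with $\epsilon_{\rm score}\le P^{-C}$. There is a $(K,N)$-sampler that uses only scores, has total variation error at most $\epsilon$, and satisfies*
$$N\le P^{C}\Big(\frac{4(1+m_2^2)}{\epsilon^2}\Big)^{L/K}.$$

A segment of length $\eta$ therefore costs $e^{2L\eta}$ times a polynomial. The required score accuracy remains polynomial even when the inner chain runs for exponentially many steps.

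## 4 Optimality of the Trade-off

**Theorem 4.1.** *There are absolute constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $L\le\sqrt d$, $m_2^2\ge2d$, and*
$$1\le K\le\min\big\{cL,\ \exp\big((\log d)^{1/4}\big)\big\}.$$
*Consider any sampler that makes at most $m_2^{cL/K}$ queries, at $t=0$ and at no more than $K$ other levels. There are a target satisfying [A1]–[A2] and oracles satisfying [E1]–[E2] with*
$$\epsilon_{\rm score},\ \epsilon_{\rm energy}\le m_2^{-cL/K}$$
*on which the sampler has total variation error at least $0.99$. Both oracles are exact at $t=0$.*

Uniform accuracy implies mean-square accuracy, so the theorem also holds in the $L^2$ error model. Together with Theorem 3.2 it determines the trade-off.

**Corollary 4.2.** *Fix a sufficiently large constant $a$. Let $d$ be large, $L\le\exp((\log d)^{1/4})$, $m_2^2=2d$, $\epsilon\in[1/d,1/2]$ and $\epsilon_{\rm score}=\epsilon_{\rm energy}=d^{-a}$. Let $N_*(K)$ be the least $N\ge1$ for which some $(K,N)$-sampler has error at most $\epsilon$ on all instances. Then, for every $K\ge1$,*
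$$1+\frac{\log N_*(K)}{\log d}=\Theta\Big(1+\frac LK\Big),$$
*with constants depending only on $a$.*

*Proof.* The upper bound is Theorem 3.2. If $L/K\ge2a/c$, Theorem 4.1 gives $N_*(K)\ge d^{cL/(2K)}$. Otherwise the right side is bounded and the lower bound is trivial. ∎

| Result | Type | Noise levels | Queries |
|---|---|---|---|
| RTK-ULD [1] | upper | $O(L\log d)$ | $\tilde O(L^2\sqrt d)$ |
| He et al. [10] | upper | $t=0$ only, exact | $d^{O(L)}$ |
| Xun and Price [6] | lower, for $L\asymp d$ and $L^p$ errors | fewer than $\tilde\Theta(\sqrt L)$ | superpolynomial |
| Theorem 3.2 | upper | $K$ | $d^{O(1+L/K)}$ |
| Theorem 4.1 | lower | $K$ | $d^{\Omega(L/K)}$ |

*Table 1. Comparison at constant accuracy and $m_2^2\asymp d$.*

**Switches.** The lower bound is built from distributions that expose a random key only inside a window of noise levels. For a law $\nu$ and a signal-to-noise ratio $s\ge0$, define the tilt
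$$\nu_{s,\theta}(dx)\propto e^{\langle\theta,x\rangle-s|x|^2/2}\,\nu(dx).$$

**Definition 1.** A *$(\Lambda,w,\beta,n)$-switch*, with $\Lambda\ge1$, consists of a law $\nu$ in dimension at most $n$, a window $(s_-,s_+)$ with $\log(s_+/s_-)\le w$, and bounded positive functions $\rho_\omega$ indexed by a random key $\omega$. We require $\mathbb E_\omega\rho_\omega\le1$ pointwise. With $\nu^\omega\propto\rho_\omega\nu$ and $r_\omega(s,\theta)=\int\rho_\omega\,d\nu_{s,\theta}$, we also require the following for every $\theta$.

- **[S1]** Let $\bar x$ be the mean of $\nu_{s,\theta}$. For all $s,\omega,v$, we have $s\,\mathbb E\langle v,X-\bar x\rangle^2\le\Lambda|v|^2$ under both $\nu_{s,\theta}$ and $\nu^\omega_{s,\theta}$.
- **[S2]** If $0\le s\le s_-$, then $r_\omega(s,\theta)\le2$ for all $\omega$.
- **[S3]** If $s\ge s_+$, then $\mathbb E_\omega\sqrt{r_\omega(s,\theta)}\le\beta$.
- **[S4]** $\mathbb E_\omega r_\omega(0,0)\ge1-1/d$, and $s_-\mathbb E|X|^2\le n$ under $\nu$ and under every $\nu^\omega$.

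Rescaling $X$ moves the window to any position without changing the four parameters.

**Proposition 4.3.** *For every integer $J\ge1$ and $d\ge3$, there are switches with the following parameters.*

*(i) Wide switch: $\Lambda=O(1)$, $w=3J$, $\beta=4e^{-cJ}$ and $n=O(1)$.*

*(ii) Narrow switch: $\Lambda=2^{J+19}$, $w=46\cdot2^{-J}$, $\beta=1/4$ and $\log n=O(J^3\log(J+1)+J\log\log d)$.*

We combine about $L/\Lambda$ copies of a switch into a block. Outside its window, a query to the block is informative with probability $\beta^{\Omega(L/\Lambda)}=e^{-\Omega(Lw)}$. The target has $100K$ blocks with disjoint windows of width $w\asymp(\log m_2)/K$, so the sampler misses most of them. The comparison between a planted oracle and a null oracle follows Xun and Price [6]. Independent blocks with staggered thresholds also appear in Kou and Wang [11].

**The narrow switch.** The wide switch is a classical Riesz product [16], and it handles $K\lesssim\log m_2$. The narrow switch is the new ingredient. Suppose that a latent variable $z$ has $n_0$ children of variance $1/(1-\kappa z)$, each observed at signal-to-noise ratio $\psi$. For large $n_0$, these observations amount to one Gaussian observation of $z$ at ratio
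$$\lambda\Big(\frac\psi{1+\psi}\Big)^2,\qquad\lambda=\frac{n_0\kappa^2}2 .$$
For small $\psi$, this map nearly doubles changes in $\log\psi$. A tree of depth $J$ therefore turns a relative change of order $2^{-J}$ in the noise level into a constant change at the root. Iterating near an unstable fixed point is the idea behind Valiant's amplification of Boolean thresholds [15].

Two further properties are needed here. Each layer may at most double the Lipschitz constant, and no query point may move the threshold. We obtain both by choosing the ranges of the variables so that an observation extreme enough to distort one node pushes all its ancestors to the ends of their ranges. The key has no effect there.

Appendix B proves Proposition 4.3, and Appendix C proves Theorem 4.1.

## 5 Conclusion and Limitation

Under Lipschitz scores, noise levels and inference steps are exchanged according to $K\log N\asymp L\log d$ once $N$ exceeds a fixed polynomial. RTK inference with equal segments attains this rate. Its log-concave schedule uses only a logarithmic factor more levels than any polynomial-cost sampler needs.

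The lower bound is proved for $K\le\exp((\log d)^{1/4})$, because the narrow switch has quasi-polynomial dimension. We do not know whether it extends to $K=d^{\Omega(1)}$, or to exact real-valued oracles at positive noise levels. The constants in the two exponents differ, and the bounds match only when $\epsilon$ is at least inverse polynomial in $m_2$. The upper bound uses uniform score accuracy, and we make no claim for it under $L^2$ errors.

## Appendix A. RTK inference with long segments

**Proof of Lemma 3.1.** Let $\nu=p_t^{H,y}$. The chain is the two-step Gibbs sampler for $z\sim\nu$ and $y'=z+\sqrt{h'}\xi$. Hence it is reversible and positive semidefinite, with Dirichlet form $\mathbb E\operatorname{Var}(f(z)\mid y')$.

Apply Lemma D.2 with $u_1=1/h'$. The posterior at time $u$ has the form $p_t^{h_u,\cdot}$, where $1/h_u=1/H+u$. By (1) and (2), its covariance has norm at most $h_u+Lh_u^2/(1+h_u)$. Finally,
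$$\int_0^{1/h'}\Big(h_u+\frac{Lh_u^2}{1+h_u}\Big)du=\int_h^H\Big(\frac1a+\frac L{1+a}\Big)da\le\log\frac Hh+2L\eta.\qquad∎$$

**Proof of Theorem 3.2.** We may assume $K\le\lceil L\rceil$, since using only $\lceil L\rceil$ levels loses at most a factor $A\le4P^2$. Put
$$\delta=\frac\epsilon{100K},\qquad Y^2=\frac{A(d+m_2^2)}\delta,\qquad\Gamma=\frac{d+m_2^2+Y^2}h,\qquad S=\Big\lceil\frac{2H}he^{2L\eta}\Big(\Gamma+1+\log\frac1\delta\Big)\Big\rceil.$$
The quantities $1/\delta,Y,\Gamma,H$ and $\log S$ are all at most $P^{O(1)}$. Fix a segment with $|y|\le Y$, and write $p_t=e^{-V}$ and $\nu=p_t^{H,y}$.

*Step 1: an approximate potential.* Let $B=P^{O(1)}$ be a radius to be chosen. For $|z|\le B$ define
$$\hat V(z)=-\frac1n\sum_{i=1}^n\langle\mathsf S_t(iz/n),z\rangle,\qquad n=\lceil2LB^2/\delta\rceil.$$
For the analysis only, set $\hat V=V-V(0)$ outside this ball. If $\epsilon_{\rm score}\le\delta/(2B)$, then $|\hat V-V+V(0)|\le\delta$ everywhere. We put a hat on laws defined with $\hat V$ in place of $V$. This changes their densities by factors in $[e^{-2\delta},e^{2\delta}]$.

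*Step 2: short kernels.* We use rejection sampling as in [14]. Let $|\bar y|\le B$ and $U(z)=V(z)+|z-\bar y|^2/(2h)$, and define $\hat U$ similarly. The map $z\mapsto\bar y-h\nabla V(z)$ is a $\frac14$-contraction whose fixed point minimizes $U$. Also $|\nabla V(0)|\le L\sqrt{d+m_2^2}$, because $\mathbb E_{p_t}\nabla V=0$. Therefore $O(\log P)$ iterations of $z\leftarrow\bar y+h\mathsf S_t(z)$ from $0$ give a point $z^\circ$ with $|\nabla U(z^\circ)|\le1$.

Put $a=1/h-2L\ge2Ld$. Taylor's formula gives
$$0\le G(z):=\hat U(z)-\hat U(z^\circ)-\tfrac a2|z-z^\circ|^2+1\le2+2L|z-z^\circ|^2.$$
Propose $z\sim\mathcal N(z^\circ,I/a)$ and accept with probability $e^{-G(z)}$. An accepted point has law exactly $\hat p_t^{h,\bar y}$. By Jensen's inequality the acceptance probability is at least $e^{-3}$.

*Step 3: mixing.* The resulting chain is the Gibbs sampler for $\hat\nu$. Its Dirichlet form is $\inf_g\mathbb E(f(z)-g(y'))^2$. Comparing densities in this expression and in the variance shows that its gap is at least $e^{-4\delta}\ge\frac12$ times the bound of Lemma 3.1.

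Jensen's inequality gives $\int p_t(z)e^{-|z-y|^2/(2h)}dz\ge e^{-\Gamma}$. Since $H\ge h$, it follows that
$$p_t^{h,y}\le e^\Gamma\nu,\qquad\nu(|z-y|>r)\le e^{\Gamma-r^2/(2H)}.$$
The law of $z_0$, and hence of every $z_i$, is thus at most $e^{\Gamma+1}\hat\nu$. By the choice of $S$, the law of $z_S$ is within $\delta$ of $\hat\nu$ and within $3\delta$ of $\nu$ in total variation.

*Step 4: truncation.* Step 3 also gives $\Pr(|z_i-y|>r)\le e^{2\Gamma+2-r^2/(2H)}$. By union bounds, with probability at least $1-3\delta$:

- every iterate has norm at most $P^{O(1)}$;
- every draw uses at most $\lceil e^3\log((S+1)/\delta)\rceil$ proposals;
- every standard Gaussian vector used has norm at most $P^{O(1)}$.

These bounds do not depend on $B$. We can therefore choose $B=P^{O(1)}$ so that, on this event, all centers $\bar y$, points $z^\circ$ and proposals lie in the ball of radius $B$. The implementation returns $0$ if $|y|>Y$, if one of these points leaves the ball, or if the proposal limit is exceeded. It uses at most $P^{O(1)}e^{2L\eta}=P^{O(1)}A^{L/K}$ queries per segment. For $|y|\le Y$ its error is at most $6\delta$.

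*Step 5: the outer loop.* By convexity of relative entropy,
$$\mathrm{KL}\big(p_{K\eta}\,\|\,\mathcal N(0,(1-1/A)I)\big)\le\frac{m_2^2}{2(A-1)}.$$
The initial total variation error is therefore at most $\epsilon/4$. Along the true reverse process, $\Pr(|y|>Y)\le\delta$ in each segment. Coupling the algorithm with that process segment by segment gives total error at most $\epsilon/4+7K\delta\le\epsilon$. ∎

## Appendix B. Construction of the switches

### B.1 The wide switch

Take $\nu=\mathcal N(0,2)$ on $\mathbb R$, the window $(1/2,9^J)$, and
$$\rho_\omega(x)=\prod_{j=1}^J\big(1+\tfrac12\cos(3^jx+\omega_j)\big)$$
with independent uniform phases. Then $\mathbb E_\omega\rho_\omega=1$ and $\log(s_+/s_-)\le3J$. Every subproduct has mean $1$ over its period, because no nonempty signed sum of distinct powers of $3$ vanishes. Each tilt of $\nu$ is $\mathcal N(y,\sigma^2)$ for some $y$, with $\sigma^{-2}=s+\frac12$.

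Write $\rho_\omega=\rho_{\rm lo}\rho_{\rm hi}$, where $\rho_{\rm lo}$ contains the factors with $3^j\sigma\le1$. The logarithm of factor $j$ is $3^j$-Lipschitz, so
$$e^{-2|u|}\le\rho_{\rm lo}(y+\sigma u)/\rho_{\rm lo}(y)\le e^{2|u|}.\tag{3}$$
The function $u\mapsto\rho_{\rm hi}(y+\sigma u)$ has mean $1$ and a period smaller than $2\pi$. Its integral over any interval of length $4\pi$ thus lies in $[2\pi,6\pi]$. Cutting $\mathbb R$ into such intervals gives
$$\int\rho_\omega(y+\sigma u)e^{-u^2/2}du\ge c\rho_{\rm lo}(y),\qquad\int u^2\rho_\omega(y+\sigma u)e^{-u^2/2}du\le C\rho_{\rm lo}(y).$$
Hence $\mathbb E(X-y)^2\le C\sigma^2$ under $\nu^\omega_{s,\theta}$. Since $s\sigma^2\le1$, this proves [S1]. The case $s=\theta=0$ proves [S4].

If $s\le\frac12$, then $\sigma\ge1$. The function $\rho_\omega$ has period $2\pi/3$, so Lemma D.1(c) gives $r_\omega\le1+\sqrt{2\pi}/3\le2$. This is [S2].

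If $s\ge9^J$, then $\rho_\omega=\rho_{\rm lo}$, and (3) gives $r_\omega\le16\rho_\omega(y)$. Therefore
$$\mathbb E_\omega\sqrt{r_\omega}\le4\Big(\mathbb E\sqrt{1+\tfrac12\cos\omega_1}\Big)^J=4e^{-cJ}.$$
This is [S3], and part (i) of Proposition 4.3 follows. ∎

### B.2 The narrow switch: definition and window

Set $\gamma=2^{-8}$, $Q=\gamma^{-3}$ and $\lambda=4QJ^2$. For a large absolute constant $C_1$, put $\delta_j=(C_1\lambda)^{j-J-1}$ for $0\le j\le J$. Let $R_J=\max\{1/\delta_0,\log d\}$. For $j=J,\dots,1$ define
$$n_j=\lceil2\lambda R_j^2/\delta_0^2\rceil,\qquad\kappa_j=\sqrt{2\lambda/n_j},\qquad R_{j-1}=8\sqrt{n_j}.$$
Then $\kappa_jR_j\le\delta_0$ and $R_j\ge1/\delta_0\ge100\lambda$. Also $R_{j-1}\le R_j/\delta_0^2$ and $\log(1/\delta_0)=O(J\log(J+1))$, which gives
$$\log\prod_jn_j=O\big(J^3\log(J+1)+J\log\log d\big).\tag{4}$$

Take a tree whose root has height $J$ and whose nodes of height $j\ge1$ have $n_j$ children. A node $u$ of height $j$ carries a variable $z_u\in[-R_j,R_j]$. The root variable is a standard Gaussian conditioned on its range. Given $z_u=z$, the children of $u$ are independent with density
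$$\pi_j(x\mid z)\propto e^{-(1-\kappa_jz)x^2/2},\qquad|x|\le R_{j-1}.$$
Let $\nu$ be the law of the vector $X$ of leaf variables.

Define the effective signal-to-noise ratios by
$$\psi_0=s,\qquad\psi_j=\lambda\Big(\frac{\psi_{j-1}}{1+\psi_{j-1}}\Big)^2.$$
Each step is an increasing bijection from $[0,\infty)$ onto $[0,\lambda)$. If $\psi_j\le Q$, then $\psi_{j-1}\le1/J$. We may therefore define $s_-<s_+\le1$ by $\psi_J(s_-)=1$ and $\psi_J(s_+)=Q$. For $0<s\le s_+$,
$$\frac{d\log\psi_J}{d\log s}=\prod_{j<J}\frac2{1+\psi_j}\ge\frac{2^J}e.$$
It follows that $\log(s_+/s_-)\le e\,2^{-J}\log Q\le46\cdot2^{-J}$.

### B.3 Control of the posterior at every query point

Fix $s\ge0$ and vectors $\theta,v$. A subscript $u$ on a vector restricts it to the leaves below $u$. Put
$$g_u(z)=\log\mathbb E\big[e^{\langle\theta_u,X_u\rangle-s|X_u|^2/2}\,\big|\,z_u=z\big].$$
Tilt the joint law of all variables by $e^{\langle\theta,X\rangle-s|X|^2/2}$. The result is again Markov on the tree. Given its parent, a node of height $j$ has density proportional to $e^\phi$ on $[-R_j,R_j]$, where
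$$\phi(z)=g_u(z)-az^2/2,\qquad|a-1|\le\delta_0.$$
At the root, $a=1$. We call any such law a *local law* of $u$. Let $F_u(z)$ be the tilted expectation of $\sqrt s\langle v_u,X_u\rangle$ given $z_u=z$.

Call $u$ *pinned* if $|g_u'|\ge4R_j$ on all of $[-R_j,R_j]$, and *regular* otherwise.

**Lemma B.1.** *The following hold for every node $u$ of height $j$.*

*(a) If $u$ is regular, there is a constant $\alpha_u$ with $|\alpha_u|\le\sqrt{2^j\psi_j}\,|v_u|$ such that, on the whole range,*
$$|g_u''+\psi_j|\le\delta_j,\qquad|F_u'-\alpha_u|\le\delta_j2^{j/2}|v_u|.$$

*(b) If $u$ is pinned, every local law has $\mathbb Ez^2\ge R_j^2/4$ and $\operatorname{Var}z\le R_j^{-2}$.*

*(c) Every local law satisfies $\operatorname{Var}f\le2\,\mathbb Ef'^2$ for all smooth $f$, and $\operatorname{Var}F_u\le4\cdot2^j|v_u|^2$.*

*Proof.* We first record two implications. If $u$ is pinned, then
$$|\phi'|\ge|g_u'|/2\ge2R_j.\tag{5}$$
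Lemma D.3 then gives $\mathbb E(f-f(z_*))^2\le R_j^{-2}\mathbb Ef'^2$ for one endpoint $z_*$. This proves (b) and the first inequality in (c).

If the conclusions of (a) hold, then $\phi''\le-(1+\psi_j)/2$. Lemma D.1(a) gives $\operatorname{Var}f\le\frac2{1+\psi_j}\mathbb Ef'^2$, which proves both inequalities in (c).

We now use induction on $j$. A leaf has $g_u=\theta_uz-sz^2/2$ and $F_u=\sqrt s\,v_uz$. It satisfies the conclusions of (a) whether or not it is pinned, so the base case holds.

For $j\ge1$, abbreviate $n=n_j$, $\kappa=\kappa_j$ and $R=R_j$. Given $z_u=z$, let $\mathbb E_i$ denote the local law of child $i$, let $\mathbb E_0$ denote $\pi_j(\cdot\mid z)$, and write $x$ for the child's variable. Put $\Sigma(z)=\sum_i\mathbb E_ix^2$. Differentiating in $z$ gives
$$g_u'=\frac\kappa2\big(\Sigma-n\mathbb E_0x^2\big),\qquad g_u''=\frac{\kappa^2}4\sum_i\big(\operatorname{Var}_ix^2-\operatorname{Var}_0x^2\big),\qquad F_u'=\frac\kappa2\sum_i\operatorname{Cov}_i(F_i,x^2).\tag{6}$$
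Lemma D.4, applied to $\pi_j$, and part (c) for the children give
$$\mathbb E_0x^2=1+O(\delta_0),\qquad\operatorname{Var}_0x^2=2+O(\delta_0),\qquad\operatorname{Var}_ix^2\le8\,\mathbb E_ix^2.\tag{7}$$

**Case 1: $u$ is pinned.** Only the bound on $\operatorname{Var}F_u$ remains. Let $D=4\cdot2^{j-1}|v_u|^2$, so that $\sum_i\operatorname{Var}_iF_i\le D$. By (6) and (7), $\kappa\Sigma\le2|g_u'|+2\kappa n$. Cauchy–Schwarz and $\kappa^2n=2\lambda$ give
$$F_u'^2\le2\kappa^2D\Sigma\le4D\big(\kappa|g_u'|+2\lambda\big).$$
Lemma D.3 and (5) now yield
$$\operatorname{Var}F_u\le\frac2R\,\mathbb E\frac{F_u'^2}{|\phi'|}\le\frac{8D}R\Big(2\kappa+\frac\lambda R\Big)\le D.$$

**Case 2: $u$ is regular.** It suffices to prove (a). At some $z_0$ we have $|g_u'(z_0)|<4R$. Since $8R/\kappa=4\kappa Rn/\lambda\le\delta_0n$, (6) and (7) give $\Sigma(z_0)=n(1+O(\delta_0))$. Moreover $0\le\Sigma'=\frac\kappa2\sum_i\operatorname{Var}_ix^2\le4\kappa\Sigma$, and $\kappa R\le\delta_0$. Hence
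$$\Sigma(z)=n(1+O(\delta_0))\le2n\quad\text{for all }|z|\le R.\tag{8}$$
A single pinned child would contribute at least $R_{j-1}^2/4=16n$ to $\Sigma$. So every child is regular, and $\mathbb E_ix^2\le2n\le R_{j-1}^2/16$.

Write $\psi=\psi_{j-1}$, $b=1+\psi$, $\delta=\delta_{j-1}$ and $\mu_i(z)=\mathbb E_ix$. Lemma D.4 applies to each child with error $2\delta$. Expanding around $\mu_i$ gives
$$\operatorname{Var}_ix=\frac1b+O(\delta),\qquad\operatorname{Var}_ix^2=\frac{4\mu_i^2}b+\frac2{b^2}+O\big(\delta(1+\mu_i^2)\big),$$
$$\operatorname{Cov}_i(x,x^2)=\frac{2\mu_i+O(\delta(1+|\mu_i|))}b.$$
By (8), the vector $\mu=(\mu_i)$ satisfies
$$|\mu(z)|^2=n\big(\psi/b+O(\delta)\big).\tag{9}$$
Substituting into (6),
$$g_u''=\frac\lambda2\Big(\frac{4\psi}{b^2}+\frac2{b^2}-2+O(\delta)\Big)=-\psi_j+O(\lambda\delta).$$

We turn to $F_u'$. The vector $\alpha=(\alpha_i)$ has norm at most $\sqrt{2^{j-1}\psi}\,|v_u|$, and $|\alpha_i|/b\le2^{j/2}|v_i|$. By (a) and (c) for the children, $F_i-\alpha_ix$ has standard deviation at most $\delta2^{j/2}|v_i|$. Therefore
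$$\operatorname{Cov}_i(F_i,x^2)=2\alpha_i\mu_i/b+O\big(\delta2^{j/2}|v_i|(1+|\mu_i|)\big).$$
Put $E=\sqrt\lambda\,\delta\,2^{j/2}|v_u|$. Summing and using Cauchy–Schwarz,
$$F_u'(z)=\frac\kappa b\langle\alpha,\mu(z)\rangle+O(E).$$
Since $\mu_i'=\frac\kappa2\operatorname{Cov}_i(x,x^2)$, we have $|\mu'|\le2\kappa\sqrt\Sigma$. Thus $|\mu(z)-\mu(0)|=O(\delta\sqrt n)$, and replacing $\mu(z)$ by $\mu(0)$ costs another $O(E)$. Finally, (9) gives
$$\frac\kappa b|\langle\alpha,\mu(0)\rangle|\le2^{j/2}|v_u|\frac{\sqrt\lambda}b\sqrt{\psi^2+C\delta\psi}\le\sqrt{2^j\psi_j}\,|v_u|+O(E).$$
Let $\alpha_u$ be $\frac\kappa b\langle\alpha,\mu(0)\rangle$, clipped to absolute value at most $\sqrt{2^j\psi_j}\,|v_u|$. Then $F_u'=\alpha_u+O(E)$. The implied constants do not depend on $C_1$, and $\delta_j=C_1\lambda\delta$. So (a) holds when $C_1$ is large enough. ∎

Reveal the tree one height at a time, starting at the root. The conditional mean of $\sqrt s\langle v,X\rangle$ at each stage is the sum of $F_u(z_u)$ over the current height. These terms are independent given the previous stage. The law of total variance and part (c) give
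$$s\operatorname{Var}_{\nu_{s,\theta}}\langle v,X\rangle\le\sum_{j=0}^J4\cdot2^j|v|^2\le2^{J+3}|v|^2.\tag{10}$$

### B.4 Planting the key at the root

Let $z$ be the root variable, $R=R_J$, and $\omega$ uniform on $[0,1]$. Define
$$\tilde\rho_\omega(z)=\gamma+\frac{1-\gamma}\gamma\,\mathbf 1\{|z|\le R/2\}\,\mathbf 1\{z-\omega\in[0,\gamma]+\mathbb Z\},\qquad\rho_\omega(X)=\mathbb E[\tilde\rho_\omega(z)\mid X].$$
Then $\gamma\le\rho_\omega\le1/\gamma$ and $\mathbb E_\omega\rho_\omega\le1$. The quantity $r_\omega(s,\theta)$ is the mean of $\tilde\rho_\omega$ under the tilted law of the root.

**[S1] and [S4].** The density of $\nu^\omega_{s,\theta}$ with respect to $\nu_{s,\theta}$ is at most $\gamma^{-2}$. So (10) gives [S1] with $\Lambda=2^{J+19}$. Each leaf has second moment at most $2$ under $\nu$, and $s_-\le1$. We may thus take $n=2\gamma^{-2}\prod_jn_j$, which has the claimed size by (4). Also
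$$\mathbb E_\omega r_\omega(0,0)\ge\Pr(|z|\le R/2)\ge1-2e^{-R^2/8}\ge1-1/d.$$

**[S2].** Let $s\le s_-$, so that $\psi_J\le1$. We claim that on $[-R/2,R/2]$ the tilted density $f$ of the root is unimodal and at most $1$. For a pinned root, $f$ is monotone, hence at most $2/R$ there. For a regular root, $-3\le(\log f)''\le0$, so for $|z|\le R/2$,
$$1\ge\int_{-1}^1\frac{f(z+u)+f(z-u)}2\,du\ge f(z)\int_{-1}^1e^{-3u^2/2}du\ge f(z).$$
This proves the claim. By Lemma D.1(c), the $1$-periodization of $f\mathbf 1_{[-R/2,R/2]}$ is at most $2$. Hence $r_\omega\le\gamma+2(1-\gamma)\le2$.

**[S3].** Let $s\ge s_+$, so that $\psi_J\ge Q$. By Lemma B.1(a),(b), the root has variance at most $1/Q$ whether it is regular or pinned. It therefore lies within $\gamma$ of its mean except with probability at most $1/(Q\gamma^2)=\gamma$.

Write $r_\omega=\gamma+r'+r''$, where $r'$ comes from this neighborhood of the mean and $r''$ from its complement. Then $\mathbb E_\omega r''\le\gamma$ and $\mathbb E_\omega r'\le1$. Moreover $r'$ vanishes outside a set of keys of measure $3\gamma$. By Cauchy–Schwarz,
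$$\mathbb E_\omega\sqrt{r_\omega}\le\sqrt\gamma+\sqrt{3\gamma}+\sqrt\gamma\le\tfrac14.$$
This proves part (ii) of Proposition 4.3. ∎

## Appendix C. Proof of Theorem 4.1

### C.1 Parameters

Let $W=100K$. Divide $[m_2^{-1/2},1]$ into $W$ intervals of logarithmic length $w_0=(\log m_2)/(2W)$. If $w_0$ exceeds a large absolute constant, use the wide switch with $J=\lfloor w_0/3\rfloor$. Otherwise use the narrow switch with the least $J\ge1$ such that $46\cdot2^{-J}\le w_0$. In both cases
$$w\le w_0,\qquad\beta\le\tfrac14,\qquad\Lambda\le C\max\{1,1/w_0\}\le C'K,\qquad\log(1/\beta)\ge c_1\Lambda w_0.$$
Rescale the switch $W$ times, placing one window in each interval. Put
$$q=\lfloor L/(5\Lambda)\rfloor,\qquad L'=q\Lambda,\qquad M=\lceil\beta^{-q}\rceil,\qquad\zeta=\beta^{q/8}.$$
Since $K\le cL$, for small $c$ we have $q\ge\max\{1,L/(10\Lambda)\}$. Since also $WL\le100d\le100m_2^2$, decreasing $c$ gives
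$$\zeta\le m_2^{-c_2L/K},\qquad10^6\,WL\le\zeta^{-1/2}.\tag{11}$$
Here $c_2>0$ does not depend on $c$, and we take $c\le c_2/4$.

For the narrow switch, $J=O(1+\log K)=O((\log d)^{1/4})$. So $Wn=d^{o(1)}$ in both cases. As $q\le\sqrt d$, for large $d$ we get
$$Wqn\le d^{3/4}/4.\tag{12}$$

### C.2 The planted blocks

Block $b\in\{1,\dots,W\}$ consists of $q$ copies of the $b$-th rescaled switch. Its *secret* is an array of independent keys $(\omega_{il})_{i\le M,\,l\le q}$, independent across blocks. Its law is
$$\mu_b(dx)\propto\Big(1+\frac1M\sum_{i=1}^M\prod_{l=1}^q\rho_{\omega_{il}}(x_l)\Big)\nu^{\otimes q}(dx).$$
Let $\mu=\bigotimes_b\mu_b$, padded with zero coordinates to dimension $d$, and put $p'=\mu*\mathcal N(0,I)$. Define $p^0$ in the same way with $\nu^{\otimes q}$ in place of each $\mu_b$. It does not depend on the secrets.

With $s=e^{-2t}$, the noised law $p'_t$ is that of $\sqrt sX+\xi$ for $X\sim\mu$. Direct calculation gives
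$$p'_t(x)=p^0_t(x)\prod_b\frac{1+\bar r_b(s,x_b)}{1+Z_b},\qquad\bar r_b(s,x_b)=\frac1M\sum_i\prod_lr_{\omega_{il}}(s,\sqrt s\,x_{b,l}),\tag{13}$$
where $Z_b=\bar r_b(0,0)$. It also gives $\nabla^2\log p'_t(x)=-I+s\operatorname{Cov}(\mu_{s,\sqrt sx})$.

**Smoothness.** A tilt of $\mu_b$ is a mixture of the tilts of $\nu^{\otimes q}$ and of the products $\bigotimes_l\nu^{\omega_{il}}$. Let $\bar x$ be the mean of the first component. By [S1] and Minkowski's inequality, every component satisfies
$$s\,\mathbb E\langle v,X-\bar x\rangle^2\le\Lambda\Big(\sum_l|v_l|\Big)^2\le L'|v|^2.$$
The mixture obeys the same bound, so $p'$ satisfies [A1] with constant $L'$.

Let $T$ be one of the products in the formula for $\bar r_b$, and let $\mathbb E_T$ denote its mixture component. Then $\nabla T/T=\sqrt s\,\mathbb E_T(X-\bar x)$. Likewise, $\nabla^2T/T$ is $s\,\mathbb E_T(X-\bar x)(X-\bar x)^\top$ minus $s$ times the covariance of the first component. Hence
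$$|\nabla\bar r_b|\le\sqrt{L'}\,\bar r_b,\qquad\|\nabla^2\bar r_b\|\le L'\,\bar r_b.\tag{14}$$

**Concentration.** Put $Y_b=(\bar r_b,\nabla\bar r_b/\sqrt{L'})$. Define a reference value that does not depend on the secret: $Y^0_b=\mathbb EY_b$ for $s\le s_-$, and $Y_b^0=0$ otherwise. Call $(s,x_b)$ *exceptional for $b$* if $|Y_b-Y^0_b|>\zeta$ there.

**Lemma C.1.** *If $s$ is outside the window of block $b$, any fixed $(s,x_b)$ is exceptional with probability at most $2\zeta^2$.*

*Proof.* The vector $Y_b$ is an average of $M$ independent terms, each of norm at most $\sqrt2\,T$. If $s\le s_-$, then [S2] and $\mathbb E_\omega r_\omega\le1$ give $\mathbb ET^2\le2^q$. Thus
$$\mathbb E|Y_b-Y_b^0|^2\le2(2\beta)^q\le2\zeta^4.$$
If $s\ge s_+$, then [S3] and subadditivity of the square root give
$$\mathbb E|Y_b|^{1/2}\le2^{1/4}\sqrt M\beta^q\le2\zeta^4.$$
Markov's inequality finishes both cases. ∎

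### C.3 The target and its oracles

A small modification of $p'$ lets us answer exactly at $t=0$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define
$$\Phi(r)=-\chi(r/\zeta)\log(1+r),\qquad p_*(x)\propto p'(x)\exp\Big(\sum_b\Phi(\bar r_b(1,x_b))\Big).$$
The exponent lies in $[-2W\zeta,0]$. So the density ratios $p_t/p'_t$ and $p_*^{h,y}/(p')^{h,y}$ lie in $[e^{-2W\zeta},e^{2W\zeta}]$.

**Assumption [A2].** By [S4] and (12), the second moment of $p'$ is at most $d+Wqn\,m_2^{1/2}\le\frac34m_2^2$. That of $p_*$ is therefore at most $m_2^2$.

**Assumption [A1].** The function $\Phi$ is supported on $[0,2\zeta]$, with $|\Phi'|\le C$ and $|\Phi''|\le C/\zeta$. By (14), the block-diagonal Hessian of the exponent has norm at most $C\zeta L'\le L'$. Thus $\|\nabla^2\log p_*\|\le2L'$. Write
$$D_h=(1+h)\sup_y\big\|\nabla^2\log(p_**\mathcal N(0,hI))(y)\big\|.$$
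If $h\le1/(4L')$, Lemma D.1(a) places $\operatorname{Cov}(p_*^{h,y})$ between $(1/h+2L')^{-1}I$ and $(1/h-2L')^{-1}I$. Then (1) gives $D_h\le5L'$.

If $h>1/(4L')$, Lemma D.1(b) shows that this covariance differs from that of $(p')^{h,y}$ by at most $4W\zeta$ times the norm of the latter. Applying (1) and (2) to $p'$,
$$D_h\le L'+4W\zeta\Big(\frac{1+h}h+L'\Big)\le5L'.$$
Since $5L'\le L$, [A1] holds.

**Oracles.** For $t>0$, let $(r_b,g_b)$ equal $Y_b$ at points exceptional for $b$, and $Y_b^0$ elsewhere. Define
$$U_t=\log p_t^0+\sum_b\log(1+r_b),\qquad\mathsf S_t=\nabla\log p^0_t+\Big(\frac{\sqrt{L'}\,g_b}{1+r_b}\Big)_b,\qquad\mathsf R_t(x',x)=U_t(x)-U_t(x').$$
Both $Y_b$ and $Y_b^0$ lie in the cone $\{|g|\le r\}$. Relative to $p'_t$, the energy error is therefore at most $2W\zeta$, and the score error is at most $2\zeta\sqrt{WL'}$.

The function $\log(p_t/p'_t)$ is bounded by $2W\zeta$ and has Hessian norm at most $6L'$. By Lemma D.1(d), its gradient has norm at most $5\sqrt{W\zeta L'}$. By (11), both errors relative to $p_t$ are at most $\zeta^{1/4}\le m_2^{-cL/K}$.

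At $t=0$ we use the exact score and energy differences of $p_*$. Here $s=1$, so every $Y_b^0$ is zero. At a point that is not exceptional for $b$, we have $\bar r_b\le\zeta$. The contribution $\log(1+\bar r_b)+\Phi(\bar r_b)$ of block $b$ then vanishes, together with its gradient.

Thus at every level, block $b$ contributes its reference answer unless a queried point is exceptional for $b$.

### C.4 Failure of the sampler

Say that $x$ *hits* block $b$ if $\bar r_b(1,x_b)>\zeta$. Let $\mathcal E$ be the set of points that hit more than $K$ blocks.

**The target lies in $\mathcal E$.** By (13), a sample of $p'$ hits block $b$ with probability at least $(Z_b-\zeta)/(1+Z_b)$. By [S4] and Lemma C.1 at $s=0$, we have $Z_b\ge1-q/d-\zeta\ge0.9$ with probability at least $1-2\zeta^2$. Jointly over the secrets and the sample, the $W$ hits are thus independent events of probability at least $0.4$. Hoeffding's inequality and $W=100K$ give
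$$\mathbb E\,p_*(\mathcal E)\ge e^{-2W\zeta}(1-e^{-30}).$$

**The output does not.** The sampler makes $N\le1/\zeta$ queries, involving at most $2N$ points. Fix $b$. Consider a second run with the same random seed and the same other secrets, in which block $b$ always contributes its reference answer. Stop this run if it tries to exceed $N$ queries. It is independent of the secret of block $b$.

By Lemma C.1, except with probability $2(2N+1)\zeta^2$, the second run queries no exceptional point outside window $b$, and its output does not hit $b$. Suppose that this holds and that the real run never queries a level inside window $b$. Induction on the queries shows that the two runs coincide. So the real output does not hit $b$.

The windows are disjoint, and $s=1$ lies in none of them. The real run therefore enters at most $K$ windows, and an output in $\mathcal E$ must hit a block whose window was never entered. A union bound gives
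$$\Pr(\text{output}\in\mathcal E)\le2W(2N+1)\zeta^2\le6W\zeta.$$

Averaged over the secrets, the total variation error is at least $1-8W\zeta-e^{-30}>0.99$. Some choice of secrets attains at least this average. ∎

## Appendix D. Auxiliary Lemmas

**Lemma D.1.**

*(a) If a density $e^\phi$ on a convex set has $\nabla^2\phi\preceq-aI$ with $a>0$, then $\operatorname{Var}f\le a^{-1}\mathbb E|\nabla f|^2$. If the set is $\mathbb R^d$ and also $\nabla^2\phi\succeq-a'I$, then the covariance is at least $I/a'$.*

*(b) If probability measures satisfy $\nu\le a\nu'$, then $\operatorname{Var}_\nu f\le a\operatorname{Var}_{\nu'}f$.*

*(c) If $f\ge0$ is unimodal on $\mathbb R$ and $\ell>0$, then $\sum_{i\in\mathbb Z}f(x+i\ell)\le\ell^{-1}\int f+\sup f$.*

*(d) If $|u|\le a$ and $\|\nabla^2u\|\le a'$ on $\mathbb R^d$, then $|\nabla u|\le\sqrt{2aa'}$.*

*Proof.* Part (a) consists of the Brascamp–Lieb and Cramér–Rao inequalities. Part (b) follows from $\operatorname{Var}f=\inf_m\mathbb E(f-m)^2$. For (c), each term except a largest one is at most the average of $f$ over the adjacent grid cell on the side of that largest term. For (d), a central difference with step $\ell$ gives $|\nabla u|\le a/\ell+a'\ell/2$, and we optimize over $\ell$. ∎

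**Lemma D.2** (conservation of variance [13]; see also [10, Proposition 5 and Theorem 6]). *Let $z\sim\nu$ and $Y_u=uz+B_u$, where $B$ is an independent Brownian motion. Suppose that $\|\operatorname{Cov}(z\mid Y_u)\|\le\vartheta(u)$ almost surely for $0\le u\le u_1$, with $\vartheta$ deterministic. Then for $f\in L^2(\nu)$,*
$$\mathbb E\operatorname{Var}(f(z)\mid Y_{u_1})\ge\exp\Big(-\int_0^{u_1}\vartheta(u)\,du\Big)\operatorname{Var}_\nu f.$$

**Lemma D.3** (a Hardy inequality). *Let $e^\phi$ be a smooth density on $[-R,R]$ with $|\phi'|\ge G>0$, and let $z_*$ be the endpoint where it is largest. For every smooth $f$,*
$$\mathbb E(f-f(z_*))^2\le\frac4G\,\mathbb E\frac{f'^2}{|\phi'|}.$$

*Proof.* By symmetry assume $\phi'>0$, and put $F=f-f(R)$. Integration by parts and Cauchy–Schwarz give
$$\mathbb E[F^2\phi']\le-2\,\mathbb E[FF']\le2\,\big(\mathbb E[F^2\phi']\big)^{1/2}\big(\mathbb E[F'^2/\phi']\big)^{1/2}.$$
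Now use $G\,\mathbb EF^2\le\mathbb E[F^2\phi']$. ∎

**Lemma D.4.** *Let $b\ge1$, $\delta\le1/16$ and $R\ge1/\delta$. Let $x$ have density $e^\phi$ on $[-R,R]$, with $|\phi''+b|\le\delta$ and $\mathbb Ex^2\le R^2/16$. Then $u=x-\mathbb Ex$ satisfies*
$$b\,\mathbb Eu^2=1+O(\delta),\qquad b\,\mathbb Eu^3=O(\delta),\qquad b\,\mathbb Eu^4=3\,\mathbb Eu^2+O(\delta).$$

*Proof.* Let $x_0$ be the mode. Since $\phi''\le-\frac12$, the function $e^{\phi(x)+(x-x_0)^2/4}$ decreases away from $x_0$ on each side. Hence $|x-x_0|$ is stochastically dominated by $|\mathcal N(0,2)|$. The moments of $u$ up to order six are therefore $O(1)$, and $|x_0|\le R/4+\sqrt2\le R/2$. By monotonicity near the endpoints,
$$e^{\phi(\pm R)}\le\Pr(|x-x_0|\ge R/2-1)=O(R^{-4}).$$
For $l\in\{1,2,3\}$ put $f=u^l-\mathbb Eu^l$. Integration by parts gives
$$\mathbb E[f\phi']+\mathbb Ef'=O(R^3R^{-4})=O(\delta).$$
We also have $\phi'(x)=\phi'(\mathbb Ex)-bu+O(\delta|u|)$ and $\mathbb Ef=0$. It follows that $b\,\mathbb Eu^{l+1}=l\,\mathbb Eu^{l-1}+O(\delta)$, which gives the three claims. ∎
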